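\documentclass[12pt]{iopart}
\usepackage{iopams}
\usepackage{theorem}

\def \cL {{\cal L}}
\def \cM {{\cal M}}
\def \cN {{\cal N}}
\def \cP {{\cal P}}
\def \cX {{\cal X}}
\def \hT {{\hat T}}
\def \C {{\mathbb C}}
\def \E {{\mathbb E}}
\def \F {{\mathbb F}}
\def \R {{\mathbb R}}
\def\tp{\otimes}
\def\defeq{{:=}}
\def\openone{\hbox{\upshape \small1\kern-3.3pt\normalsize1}}
\def\id{{\rm id}}
\def\tr{{\rm \,tr\,}}
\def\dist{{\rm dist}}

\newcommand \set[1] {\{ #1 \}}
\newcommand \abs[1] {| #1 |}
\newcommand \norm[1] {\| #1 \|}
\newcommand \lnorm[2] {\| #1 \|_{#2}}
\newcommand \trnorm[1] {\lnorm{#1}{1}}
\newcommand \ave[1] {\langle #1 \rangle}
\newcommand \ketbra[2] {|#1 \rangle \langle #2|}

\theorembodyfont{\upshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\blacksquare$\\}
\newenvironment{proofof}[1]{\noindent {\bf Proof of #1. }}{\hfill
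  $\blacksquare$\\}
\newenvironment{rem}{\noindent {\bf Remark. }}{\hfill $\square$\\}

\begin{document}

\letter{Bistochastic strictly contractive channels have no
  dimension-free entropy production rate in the presence of a
  spectator}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A bistochastic channel on a matrix algebra with trace-norm contraction
rate $C$ produces, in one step, at least a fraction $1-C$ of the
entropy that separates its input from equilibrium.  We show that no
dimension-free estimate of this kind holds, however small $C>0$ is, if
the input may be entangled with a noiseless spectator system.  There
are channels with $C\le\epsilon$, and joint states arbitrarily far
from equilibrium, for which the entropy produced is at most
$2\ln(1/\epsilon)+6$.  The dimension grows with the distance from
equilibrium.  The estimate also fails for self-adjoint channels, over
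any prescribed number of steps.  The channels are built from finite
quotients of a free group by iterated Dehn filling.
\end{abstract}

\pacs{03.65.Yz, 03.67.-a, 05.30.-d}

\nosections

Let $\Sigma$ be a quantum system with $N$ levels, so that its
observables form the matrix algebra $\cM_N$.  A channel is a unital
completely positive map $T$ on $\cM_N$, and states evolve under the
dual map $\hT$, given by $\tr[\hT(\sigma)A]=\tr[\sigma T(A)]$.  The
channel is bistochastic if $\hT$ is unital as well.  Its contraction
rate $C(T)$ is the least $C$ such that
$\trnorm{\hT(\sigma)-\hT(\sigma')}\le C\trnorm{\sigma-\sigma'}$ for all
density matrices $\sigma,\sigma'$, and it is strictly contractive if
$C(T)<1$.  By duality,
\begin{equation}
C(T)=\max\set{\dist(T(A),\R\openone) : A=A^*,\ \norm{A}\le1},
\label{eq:dual}
\end{equation}
the distance being taken in the operator norm $\norm{\cdot}$.  We write
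$S(\sigma)\defeq-\tr(\sigma\ln\sigma)$ for the von Neumann entropy,
$\lnorm{\cdot}{2}$ for the Hilbert-Schmidt norm, and $\tau$ for the
normalized trace.

Building on work of Streater \cite{str}, Raginsky \cite{rag} showed
that the contraction rate $C$ of a bistochastic channel controls its
entropy production.  He proved that $T\hT$ has a spectral gap of at
least $1-C$, and deduced that the entropy gain is at least
$\frac12(1-C)\lnorm{\sigma-N^{-1}\openone}{2}^2$.  Hirche and Tomamichel
\cite{ht} have since proved that a channel multiplies every relative
entropy by at most its contraction rate, which gives the following
stronger statement.

\begin{theorem}\label{th:known}
If $T$ is a bistochastic channel on $\cM_N$, then for every density
matrix $\sigma$
\begin{equation}
S[\hT(\sigma)]-S(\sigma)\ge[1-C(T)]\,[\ln N-S(\sigma)].
\label{eq:known}
\end{equation}
\end{theorem}

Thus each step supplies a fixed fraction of the missing entropy,
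whatever the dimension.

Now suppose that $\Sigma$ is correlated with an $n$-level spectator
$R$, on which the noise does not act.  A joint state $\rho$ then
relaxes to $N^{-1}\openone\tp\rho_R$.  The missing entropy and the
entropy produced in one step are
$$
D(\rho)\defeq\ln N+S(\rho_R)-S(\rho),\qquad
\Delta S(\rho)\defeq S[(\hT\tp\id)(\rho)]-S(\rho).
$$
We ask whether there is a number $\kappa(C)>0$, independent of $N$ and
$n$, such that
\begin{equation}
\Delta S(\rho)\ge\kappa(C)\,D(\rho)
\label{eq:question}
\end{equation}
for all $\rho$ and all bistochastic $T$ with $C(T)\le C$.  Inequalities
that allow a spectator are called complete.  They are the usual means
of passing from one noisy cell to a register of many \cite{gr}.

There is good evidence for (\ref{eq:question}).  If $R$ is classical,
it holds with $\kappa=1-C$, by averaging (\ref{eq:known}).  If $\rho$
is pure, it holds with $\kappa=(1-C)/2$.  Indeed, $\Delta S(\rho)$ is
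then the entropy of the environment of the channel, which by concavity
and (\ref{eq:known}) is at least $(1-C)\ln N$, whereas
$D(\rho)\le2\ln N$.  In particular, the randomizing maps of Hayden,
Leung, Shor and Winter \cite{hlsw}, which leave much of the correlation
in a maximally entangled state intact, still produce about half of its
missing entropy.  For general $\rho$, the complete inequalities of
\cite{gr,gjll,gg} depend on the dimension.  The theorem of Gao and Guo
\cite{gg}, combined with Raginsky's spectral gap, gives
(\ref{eq:question}) with a rate of order $(1-C)/\ln N$.  In the
negative direction, Cao \cite{cao} has shown that entropy contraction
constants need not tensorize exactly.

We first record a lower bound that is free of the dimension.  Put
$f(\rho)\defeq N^{-1}\tr[({\rm tr}_\Sigma\sqrt\rho)^2]$.  This is the
largest value of $[\tr(\sqrt\rho\sqrt\omega)]^2$ over the equilibrium
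states $\omega=N^{-1}\openone\tp\omega_R$, so it is small when $\rho$ is
nearly orthogonal to all of them.

\begin{theorem}\label{th:lower}
If $T$ is a bistochastic channel on $\cM_N$ and
$\rho_\Sigma=N^{-1}\openone$, then
\begin{equation}
\Delta S(\rho)\ge-2\ln\left[2C(T)+f(\rho)^{1/2}\right].
\label{eq:lower}
\end{equation}
\end{theorem}

\begin{proof}
By continuity we may take $\rho$ invertible.  Put
$\nu\defeq(\hT\tp\id)(\rho)$ and $W\defeq(T\tp\id)(\sqrt\nu)$.  The
operator Jensen inequality \cite{choi} gives
$(T\tp\id)(\ln\sqrt\nu)\le\ln W$.  Let $p_i$ and $w_j$ be the eigenvalues
of $\rho$ and $W$, and let $c_{ij}$ be the squared overlaps of their
eigenvectors.  As in Avez's entropy bound for random walks \cite{avez},
concavity of the logarithm yields
$$
\Delta S(\rho)\ge-2\sum_{i,j}p_ic_{ij}\ln\frac{w_j}{\sqrt{p_i}}
\ge-2\ln\tr(\sqrt\rho\,W).
$$
Write $T=\tau(\cdot)\openone+U$ and
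$\sqrt\nu=\sum_{a,b}Z_{ab}\tp\ketbra{a}{b}$.  By the Cauchy-Schwarz
inequality,
$$
\tr(\sqrt\rho\,W)\le f(\rho)^{1/2}
+\Big(\sum_{a,b}\lnorm{U(Z_{ab})}{2}^2\Big)^{1/2}.
$$
Equation (\ref{eq:dual}) gives
$\lnorm{U(A)}{2}^2\le NC(T)^2\norm{A}^2$ for Hermitian $A$, hence twice
this bound for every $A$.  By the noncommutative little Grothendieck
inequality \cite[Appendix]{haa2}, there are states $\omega,\omega'$ with
$\lnorm{U(A)}{2}^2\le2NC(T)^2\tr(\omega A^*A+\omega'AA^*)$ for all $A$.
Since $\sum Z_{ab}^*Z_{ab}=\sum Z_{ab}Z_{ab}^*=\nu_\Sigma=N^{-1}\openone$,
the last sum is at most $4C(T)^2$.
\end{proof}

When $f(\rho)$ is small, (\ref{eq:lower}) guarantees an entropy gain of
about $2\ln(1/C)$.  This is a fixed amount, whereas (\ref{eq:question})
asks for a fixed fraction of $D(\rho)$.  Our main result is that, up to
an additive constant, nothing more can be guaranteed.

\begin{theorem}\label{th:main}
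Let $0<\epsilon<1$.
\begin{itemize}
\item[(i)] For every $n\ge2$ there exist a dimension $N$, a
bistochastic channel $T$ on $\cM_N$ with $C(T)\le\epsilon$, and a state
$\rho$ on $\C^N\tp\C^n$ with maximally mixed marginals, such that
\begin{equation}
D(\rho)=\ln n,\qquad f(\rho)=\frac1n,\qquad
\Delta S(\rho)\le2\ln\frac1\epsilon+6.
\label{eq:main}
\end{equation}
\item[(ii)] For every integer $k\ge2$ there exist $N$ and $n$, a
bistochastic channel $T=\hT$ on $\cM_N$ with $C(T)\le\epsilon$, and a
state $\rho$ on $\C^N\tp\C^n$ with maximally mixed marginals, such that
$D(\rho)=\ln n\ge7k$ and
\begin{equation}
S[(\hT^j\tp\id)(\rho)]-S(\rho)\le\frac{3j}{k}\,D(\rho)
\qquad\mbox{for all }j\ge0.
\label{eq:steps}
\end{equation}
\end{itemize}
In particular, (\ref{eq:question}) fails for every $C>0$ and every
$\kappa(C)>0$, even for self-adjoint channels.
\end{theorem}

Our channels restrict the algebra of a group to the algebra of a
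randomly chosen subgroup.  For a free group, Haagerup's inequality
quickly shows that such a channel has a small contraction rate.  The
same inequality underlies several counterexamples to additivity of the
minimum output entropy \cite{cy,wang,sg}.  The difficulty here is to
reach a matrix algebra, because in an arbitrary finite quotient the
subgroups may all become the whole group.  We shall instead make the
subgroups finite in stages, starting with their smallest intersections,
and discard a subspace of small relative dimension at each stage.

Let us set up the groups.  For a group $\Gamma$, let $L(\Gamma)$ be the
von Neumann algebra generated by the left translations on
$\ell^2(\Gamma)$.  We identify $g\in\Gamma$ with its translation
operator.  The canonical trace $\tau$ vanishes on every $g\ne1$, and
$\hat y(g)\defeq\tau(yg^{-1})$ are the coefficients of $y\in L(\Gamma)$.

Fix $n\ge2$ and a finite nonempty family $\cX$ of colourings of
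$\set{1,\ldots,n}$.  We write $\E$ for the average over $x\in\cX$, and
$\pi_x$ for the partition into the colour classes of $x$.  Partitions
are ordered by refinement, with the discrete partition $0$ at the
bottom, and $\wedge$ denotes the common refinement.  Let $\cL$ consist
of $0$, the one-block partition, and all meets of the $\pi_x$.  Let
$w(\alpha)$ be the fraction of $x$ with $\alpha\le\pi_x$, and let
$$
\theta_1>\theta_2>\cdots>\theta_s
$$
be the values of $w$ on $\cL\setminus\set{0}$.  Each
$\alpha\in\cL\setminus\set{0}$ is the meet of the $\pi_x$ above it, so
$w$ is strictly decreasing on $\cL\setminus\set{0}$.  Also, if $a\ne b$,
then $x(a)=x(b)$ for at most a fraction $\theta_1$ of the $x$.

In the free group on $u_1,\ldots,u_n$, put $g_{ab}\defeq u_au_b^{-1}$,
and let $F$ be the subgroup generated by all the $g_{ab}$.  In $F$, or
in any quotient of it, let $H_\alpha$ be generated by those $g_{ab}$
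with $a,b$ in one block of $\alpha$, and put $H_x\defeq H_{\pi_x}$.  A
{\it test} is a family $y=(y_x)_{x\in\cX}$ of Hermitian contractions
$y_x\in L(H_x)$.  Its centered average is
$$
\ave{y}\defeq\E\,[y_x-\tau(y_x)\openone].
$$
Theorem \ref{th:main} will be deduced from the following result.

\begin{theorem}\label{th:group}
For every $\eta\in(0,1)$ there exist a finite quotient $G$ of $F$, in
which $g_{ab}\ne1$ for $a\ne b$, and a projection $e\in L(G)$ with
$\tau(e)>1-\eta$, such that every test $y$ of $G$ satisfies
\begin{equation}
\norm{e\ave{y}e}\le13\sqrt{\theta_1}+4\sum_{l=1}^s\sqrt{\theta_l}+\eta.
\label{eq:group}
\end{equation}
\end{theorem}

The proof uses three lemmas.  The first is a form of Powers' averaging
argument \cite{pow}.  A {\it $\theta$-system} in a quotient $\Gamma$ of
$F$ consists of sets $\Omega_x\subset\Gamma$ and finite
{\it exceptional sets} $B_x\subset H_x$ with two properties.  Each
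$g\in\Gamma$ lies in $\Omega_x$ for at most a fraction $\theta$ of the
$x$.  And whenever $h\in H_x\setminus B_x$ and $g\in\Gamma$, at least
one of $g$ and $hg$ lies in $\Omega_x$.

\begin{lemma}\label{lem:powers}
Given a $\theta$-system, any operators $y_x\in L(H_x)$ satisfy
$$
\norm{\E\,y_x}\le2\sqrt\theta\,\max_x\norm{y_x}
+\max_x\sum_{h\in B_x}\abs{\hat y_x(h)}.
$$
\end{lemma}

\begin{proof}
Let $p_x$ project onto $\ell^2(\Omega_x)$, and write
$y_x=p_xy_x+p_x^\perp y_xp_x+p_x^\perp y_xp_x^\perp$.  For a unit vector
$\xi$ we have
$\E\norm{p_x\xi}\le(\E\norm{p_x\xi}^2)^{1/2}\le\sqrt\theta$.  Hence each
of the first two terms has an average of norm at most
$\sqrt\theta\max_x\norm{y_x}$.  The third term equals
$\sum_{h\in B_x}\hat y_x(h)\,p_x^\perp hp_x^\perp$.
\end{proof}

Call a quotient $\Gamma$ of $F$ {\it admissible} if it is hyperbolic
and virtually compact special, each $H_\beta$ with $\beta\in\cL$ is
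quasiconvex, and for all $\beta,\gamma\in\cL$ and $g\in\Gamma$
\begin{equation}
H_\beta\cap H_\gamma=H_{\beta\wedge\gamma},
\label{eq:meet}
\end{equation}
\begin{equation}
H_\beta\cap gH_\gamma g^{-1}\mbox{ is finite unless }g\in H_\beta H_\gamma.
\label{eq:conj}
\end{equation}
We refer to \cite{bh} for hyperbolic groups and to \cite{hw} for special
ones.  Specialness is used only to ensure residual finiteness \cite{hw}
and to apply the theorem of Wise quoted below.

\begin{lemma}\label{lem:free}
The group $F$ is admissible, and $\norm{\ave{y}}\le13\sqrt{\theta_1}$
for every test $y$ of $F$.
\end{lemma}

\begin{proof}
A finitely generated free group is hyperbolic and compact special, and
its finitely generated subgroups are quasiconvex.  Let $\Theta_\beta$ be
the graph with a base vertex, one further vertex for each block of
$\beta$, and an edge $u_a$ from the base vertex to the block of $a$, for
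each $a$.  It immerses in the graph of the one-block partition, and its
fundamental group is $H_\beta$.  In the fibre product of $\Theta_\beta$
and $\Theta_\gamma$ every edge meets the base vertex, so this product is
$\Theta_{\beta\wedge\gamma}$ together with isolated vertices.  Stallings'
description of intersections of subgroups and of their conjugates
\cite{sta} now gives (\ref{eq:meet}) and (\ref{eq:conj}).

The elements of $H_x$ are the reduced words
$u_{a_1}u_{b_1}^{-1}\cdots u_{a_r}u_{b_r}^{-1}$ with $x(a_i)=x(b_i)$ for
all $i$.  Let $\Omega_x$ be the set of reduced words in $F$ that begin
with some $u_au_b^{-1}$ with $x(a)=x(b)$.  Suppose that $h\in H_x$ and
$g,hg\notin\Omega_x$.  Deleting the longest common suffix of $hg$ and
$g$ leaves words $v$ and $v'$ such that $h=vv'^{-1}$ is reduced.  If $v$
had two or more letters, $hg$ would begin with the first two letters of
$h$, and would lie in $\Omega_x$.  The same reasoning applies to $v'$,
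$g$ and $h^{-1}$.  Thus $h$ has at most two letters, and we have a
$\theta_1$-system with $B_x=\set{g_{ab}:x(a)=x(b)}$.

Haagerup's inequality \cite[Lemma 1.4]{haa1} bounds the norm of a linear
combination of words of length two by three times the $\ell^2$-norm of
its coefficients.  Put $y_x'\defeq\sum_{a\ne b}\hat y_x(g_{ab})g_{ab}$.
Then $y_x-\tau(y_x)\openone-y_x'$ has norm at most $5$ and no
coefficients in $B_x$.  By Lemma \ref{lem:powers}, its average has norm
at most $10\sqrt{\theta_1}$.  Finally, $\hat y_x(g_{ab})=0$ unless
$x(a)=x(b)$, so that
$\abs{\E\,\hat y_x(g_{ab})}^2\le\theta_1\E\abs{\hat y_x(g_{ab})}^2$ for
$a\ne b$.  Hence $\norm{\E\,y_x'}\le3\sqrt{\theta_1}$.
\end{proof}

The next lemma carries out one stage of the construction.  Its essential
feature is that the exceptional sets do not depend on $i$.

\begin{lemma}\label{lem:fill}
Let $\Gamma$ be an infinite admissible quotient of $F$, and let
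$\theta=\theta(\Gamma)$ be the largest value of $w(\alpha)$ over those
$\alpha\in\cL$ for which $H_\alpha$ is infinite.  There exist finite
sets $B_x\subset H_x$ and surjections $\phi_i:\Gamma\to\Gamma_i$,
eventually injective on each finite subset of $\Gamma$, such that for
every $i$
\begin{itemize}
\item[(i)] $\Gamma_i$ is either finite, or admissible with
$\theta(\Gamma_i)<\theta$, and
\item[(ii)] $\Gamma_i$ has a $\theta$-system with exceptional sets
$\phi_i(B_x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cP$ be the set of $\alpha\in\cL$ with $H_\alpha$ infinite and
$w(\alpha)=\theta$.  By (\ref{eq:meet}), (\ref{eq:conj}) and the strict
monotonicity of $w$, we have for $\alpha\in\cP$ and $\beta\in\cL$
\begin{equation}
H_\beta\cap gH_\alpha g^{-1}\mbox{ infinite}\quad\Longrightarrow\quad
g\in H_\beta H_\alpha\mbox{ and }\alpha\le\beta.
\label{eq:full}
\end{equation}

Suppose first that $H_\alpha=\Gamma$ for some $\alpha\in\cP$.  By
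residual finiteness we can take the $\Gamma_i$ finite.  If
$\alpha\le\pi_x$, put $\Omega_x=\Gamma_i$ and $B_x=\set{1}$.  Otherwise
$H_x$ is finite by (\ref{eq:full}), and we put $\Omega_x=\emptyset$ and
$B_x=H_x$.  This settles that case.

From now on the $H_\alpha$, $\alpha\in\cP$, are proper subgroups.  By
(\ref{eq:full}) they form an almost malnormal family of quasiconvex
subgroups, so $\Gamma$ is hyperbolic relative to them
\cite[Theorem 7.11]{bow}.  Let $X$ be the associated cusped graph
\cite{gm1}.  It is a Cayley graph of $\Gamma$ with a {\it horoball}
attached along each coset $gH_\alpha$, $\alpha\in\cP$.  The horoball has
vertex set $gH_\alpha\times\set{0,1,2,\ldots}$, the second coordinate
being the {\it depth}.  Vertical edges join consecutive depths, and at
depth $t$ two vertices are joined if their word distance in the coset is
at most $2^t$.  The graph $X$ is hyperbolic and locally finite, $\Gamma$
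acts freely on its vertices, and a path that avoids depth zero stays in
one horoball.

A {\it filling} is a quotient $\Gamma/K$, where $K$ is normally
generated by normal subgroups $K_\alpha$ of the $H_\alpha$,
$\alpha\in\cP$.  A statement holds for {\it sufficiently long} fillings
if it holds whenever the $K_\alpha$ avoid a certain finite set of
nontrivial elements.  We use three known results.
\begin{itemize}
\item[(a)] If $H$ is quasiconvex in $\Gamma$, then the geodesics of $X$
with ends in $H$ stay uniformly close to the union of $H$ and those
horoballs whose stabilizers meet $H$ in an infinite group
(\cite[Theorem 1.5]{hru} and \cite[Appendix A]{mmp}).
\item[(b)] There is a $\delta$ such that $X$ and $K\backslash X$ are
$\delta$-hyperbolic for all sufficiently long fillings.  Any given ball
about $1$ in $X$ maps isometrically onto the corresponding ball of
$K\backslash X$ for all sufficiently long fillings (\cite{osin,gm1}, in
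the form of \cite[Theorem 2.1 and Proposition 2.2]{gm2}).
\item[(c)] There are subgroups $H_\alpha'$ of finite index in the
$H_\alpha$ such that $\Gamma/K$ is hyperbolic and virtually compact
special whenever each $K_\alpha$ has finite index in $H_\alpha'$.  This
is Wise's malnormal special quotient theorem
(\cite[Theorem 12.2]{wise}; see also \cite{agm2}).
\end{itemize}
By residual finiteness, we can choose fillings $\Gamma_i=\Gamma/K_i$ as
in (c) whose subgroups $K_\alpha$ eventually avoid every nontrivial
element.  In $\Gamma_i$, each $H_\alpha$ with $w(\alpha)\ge\theta$ has
finite image.  We prove the remaining assertions for large $i$, and
discard the other terms of the sequence.

A bar will denote images in $\Gamma_i$ or in $X_i\defeq K_i\backslash X$.
We take $\delta$ to be a positive integer such that geodesic triangles
in $X$ and $X_i$ are $\delta$-thin.  Write $d$ for the graph metric,
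$\abs{v}\defeq d(1,v)$ for the length of a vertex, and $Y^{+r}$ for the
set of vertices within distance $r$ of $Y$.  All named constants below
are independent of $i$.

{\it Step 1: the subgroups in $X$.}  For $\beta\in\cL$, let $Y_\beta$ be
the union of $H_\beta$ and the horoballs over the cosets $hH_\alpha$
with $h\in H_\beta$, $\alpha\in\cP$ and $\alpha\le\beta$.  These cosets
and their stabilizers are contained in $H_\beta$.  We shall often use the
following dichotomy, which is also valid in $X_i$.  A vertex of
$Y_\beta^{+r}$ of depth greater than $r$ lies in one of the horoballs of
$Y_\beta$, and any other vertex of $Y_\beta^{+r}$ lies in $H_\beta^{+3r}$.

By (a) and (\ref{eq:full}), there is a $c_0$ such that the vertices of
every geodesic with ends in $H_\beta$ lie in $Y_\beta^{+c_0}$.  We claim
that for every $r$ there is an $r'$ such that
\begin{equation}
Y_\beta^{+r}\cap Y_\gamma^{+r}\subset Y_{\beta\wedge\gamma}^{+r'},
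\label{eq:cmeet}
\end{equation}
and that
\begin{equation}
Y_\beta^{+r}\cap gY_\gamma^{+r}\mbox{ is finite unless }g\in H_\beta H_\gamma.
\label{eq:cconj}
\end{equation}
A vertex of $Y_\beta^{+r}\cap gY_\gamma^{+r}$ of depth greater than $r$
lies over a coset $hH_\alpha=gh'H_\alpha$ with $h\in H_\beta$,
$h'\in H_\gamma$ and $\alpha\le\beta\wedge\gamma$.  This forces
$g\in H_\beta H_\gamma$.  When $g=1$ it puts the vertex in
$Y_{\beta\wedge\gamma}$, by (\ref{eq:meet}).  Every other vertex of the
intersection has the form $hv=gh'v'$ with $h\in H_\beta$,
$h'\in H_\gamma$ and $\abs{v},\abs{v'}\le3r$.  Since the action is free,
two vertices with the same pair $(v,v')$ lie in one orbit of
$H_\beta\cap gH_\gamma g^{-1}$.  There are finitely many such pairs, so
both claims follow from (\ref{eq:meet}) and (\ref{eq:conj}).

{\it Step 2: the subgroups in $X_i$.}  This step follows the shortening
argument of \cite{agm1}.  Given an element of $\bar H_\beta$, choose a
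shortest preimage $h\in H_\beta$ and a geodesic from $1$ to $h$.  Put
$\ell\defeq12\delta+2$.  We claim that its subpaths of length at most
$\ell$ project to geodesics.  If not, there are vertices $v,v'$ on it,
in this order, and an element $g\in K_i$ with
$d(v,gv')<d(v,v')\le\ell$.  Then $g\ne1$ and $d(v',gv')\le2\ell$.  If the
depth of $v'$ were at most $2\ell+c_0$, a conjugate of $g$ would have
length at most $6\ell+2c_0$, which (b) excludes for large $i$.  So $v'$
and $gv'$ lie in the same horoball, and this horoball belongs to
$Y_\beta$.  Hence $g\in H_\beta$, and $gh$ is another preimage, with
$$
\abs{gh}\le\abs{v}+d(v,gv')+d(v',h)<\abs{h}.
$$
This contradiction proves the claim.

The projected path is thus a $12\delta$-local geodesic.  By
\cite[Theorem III.H.1.13]{bh},
\begin{equation}
\abs{h}\le2\abs{\bar h}+4\delta,
\label{eq:lift}
\end{equation}
and the vertices of every geodesic of $X_i$ with ends in $\bar H_\beta$
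lie in $\bar Y_\beta^{+c}$, where $c\defeq c_0+3\delta+1$.  Moreover, for
each fixed $r$ and all large $i$,
\begin{equation}
d(\bar v,\bar Y_\beta)=d(v,Y_\beta)\qquad\mbox{whenever }\abs{v}\le r.
\label{eq:local}
\end{equation}
Indeed, a vertex of $\bar Y_\beta$ nearest to $\bar v$ has length at most
$2r$, and lies vertically over an element of $\bar H_\beta$ of length at
most $4r$.  By (\ref{eq:lift}) it has a preimage in $Y_\beta$ of bounded
length, and (b) applies.

{\it Step 3: the $\theta$-system.}  By repeated use of (\ref{eq:cmeet}),
there is a $c_1$ such that the intersection of any nonempty family of
the sets $Y_{\pi_x}^{+(c+\delta)}$ lies in $Y_\beta^{+c_1}$, where $\beta$
is the meet of the corresponding $\pi_x$.  Fix an integer $r_1$ that
exceeds $c_1+\abs{h}$ for all elements $h$ of all those $H_\beta$ which
are finite.  For each $g\in\Gamma_i$ with $\abs{g}\ge r_1$, choose a
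geodesic from $1$ to $g$, and let $v(g)$ be its vertex of length $r_1$.
Define
$$
\Omega_x\defeq\set{g\in\Gamma_i:\abs{g}\ge r_1,\
v(g)\in\bar Y_{\pi_x}^{+(c+\delta)}},
$$
$$
B_x\defeq\set{h\in H_x:\abs{h}\le4r_1+4\delta}.
$$

Let $h\in\bar H_x\setminus\phi_i(B_x)$, so that $\abs{h}>2r_1$ by
(\ref{eq:lift}).  The Gromov product
$(g\cdot g')\defeq\frac12[\abs{g}+\abs{g'}-d(g,g')]$ satisfies
$(h\cdot hg)+(h^{-1}\cdot g)=\abs{h}$, so one of the two terms exceeds
$r_1$.  If the first does, $v(hg)$ is within $\delta$ of a vertex on a
geodesic from $1$ to $h$, and so $hg\in\Omega_x$.  If the second does,
then $g\in\Omega_x$ in the same way.

Next, suppose that $g$ lies in some $\Omega_x$, and let $\beta$ be the
meet of all $\pi_x$ with $g\in\Omega_x$.  Lift $v(g)$ to a vertex of $X$
of length $r_1$.  By (\ref{eq:local}) the lift lies in $Y_\beta^{+c_1}$.
If $H_\beta$ were finite, we would have $Y_\beta=H_\beta$, contradicting
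the choice of $r_1$.  Therefore $w(\beta)\le\theta$, and $g$ lies in
$\Omega_x$ for at most a fraction $\theta$ of the $x$.  This proves (ii).

{\it Step 4: admissibility of $\Gamma_i$.}  Take a geodesic of $X_i$
from $1$ to $h\in\bar H_\beta$.  Its vertices of depth zero lie in
$\bar H_\beta^{+3c}$.  Consecutive ones differ by a generator or by an
element of one of the finite groups $\bar H_\alpha$, $\alpha\in\cP$.
Hence $h$ is a product of at most $\abs{h}$ elements from a finite subset
of $\bar H_\beta$ that does not depend on $h$.  As $\abs{h}$ is at most
the word length of $h$, the subgroup $\bar H_\beta$ is undistorted, and
so is quasiconvex in the hyperbolic group $\Gamma_i$.

To verify (\ref{eq:meet}), let $g\in\bar H_\beta\cap\bar H_\gamma$, and
take $r'$ from (\ref{eq:cmeet}) with $r=c$.  The vertices of a geodesic
from $1$ to $g$ lie in $\bar Y_\beta^{+c}\cap\bar Y_\gamma^{+c}$.  We show
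by induction along the geodesic that they lie in
$\bar Y_{\beta\wedge\gamma}^{+r'}$.  If one vertex does, the next is
within $r'+1$ of $\bar Y_{\beta\wedge\gamma}$.  So either it belongs to
$\bar Y_{\beta\wedge\gamma}$, or it has a translate under
$\bar H_{\beta\wedge\gamma}$ of length at most $3(r'+1)$.  Such a
translation preserves all the sets concerned, and (\ref{eq:local}) and
(\ref{eq:cmeet}) complete the induction.  In particular, $g$ has a
translate under $\bar H_{\beta\wedge\gamma}$ of length at most $3r'$.  By
(\ref{eq:local}), its shortest lift belongs to
$H_\beta\cap H_\gamma=H_{\beta\wedge\gamma}$.  Thus
$g\in\bar H_{\beta\wedge\gamma}$.

To verify (\ref{eq:conj}), put $c_2\defeq c+2\delta+1$.  By
(\ref{eq:cconj}) there is an integer $r_2>3c_2$ with the following
property.  If $\tilde g\in\Gamma\setminus H_\beta H_\gamma$ and
$\abs{\tilde g}\le6c_2$, then all vertices of
$Y_\beta^{+c_2}\cap\tilde gY_\gamma^{+c_2}$ have length less than
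$r_2-3c_2$.

Suppose that $\bar H_\beta\cap g\bar H_\gamma g^{-1}$ is infinite, and
choose in it an element $h$ of very large length.  Consider a geodesic
quadrilateral with corners $1,h,hg,g$.  The side from $g$ to $hg$ has its
ends in $g\bar H_\gamma$, and the two sides adjacent to it have length
$\abs{g}$.  Hence, on the side from $1$ to $h$, every vertex farther than
$\abs{g}+2\delta$ from both ends lies in
$\bar Y_\beta^{+c_2}\cap g\bar Y_\gamma^{+c_2}$.  The horoballs of $X_i$
are attached along finite cosets, so this side returns to depth zero at
intervals bounded independently of $h$.  We can therefore find among
these vertices one, $v_0$, of depth zero, and another, $v$, with
$d(v_0,v)=r_2$.

Now $v_0$ is within $3c_2$ of both $\bar H_\beta$ and $g\bar H_\gamma$.
Translating by an element of $\bar H_\beta$, and changing $g$ within
$\bar H_\beta g\bar H_\gamma$, we may assume that $\abs{v_0}\le3c_2$ and
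$\abs{g}\le6c_2$.  Then $r_2-3c_2\le\abs{v}\le r_2+3c_2$.  Let $\tilde g$
and $\tilde v$ be shortest lifts of $g$ and $v$.  Applying
(\ref{eq:local}) to $\tilde v$ and to $\tilde g^{-1}\tilde v$, we get
$\tilde v\in Y_\beta^{+c_2}\cap\tilde gY_\gamma^{+c_2}$.  The choice of
$r_2$ forces $\tilde g\in H_\beta H_\gamma$, whence
$g\in\bar H_\beta\bar H_\gamma$.  This proves (i).
\end{proof}

\begin{proofof}{Theorem \ref{th:group}}
Say that a quotient $\Gamma$ of $F$ {\it has bound $t$} if there is a
projection $e\in L(\Gamma)$ with $\tau(e)>1-\eta$ such that
$\norm{e\ave{y}e}\le t$ for all its tests $y$.  Let $\Gamma$, $\theta$
and $\Gamma_i$ be as in Lemma \ref{lem:fill}, suppose that $\Gamma$ has
bound $t$, and let $\zeta>0$.  We show that infinitely many $\Gamma_i$
have bound $t+4\sqrt\theta+5\zeta$.

The first task is to reduce to finitely many tests.  We may assume that
$1\in B_x$.  For a test $y$ of $\Gamma$, let $V(y)$ be the finite vector
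of coefficients $\hat y_x(h)$, where $x\in\cX$ and $h\in B_x$.  For a
test of $\Gamma_i$, define $V(y)$ using $\hat y_x(\phi_i(h))$.  We measure
these vectors in the $\ell^1$-norm.  A family $z=(z_x)$ of Hermitian
contractions in the full group C*-algebras of the subgroups
$H_x\subset\Gamma$ yields a test $z^\infty$ of $\Gamma$ and a test $z^i$
of each $\Gamma_i$.  Since $\phi_i$ is eventually injective on finite
sets, $V(z^i)\to V(z^\infty)$.  By Kaplansky's density theorem, there is
a finite set $\cN$ of such families for which the vectors $V(z^\infty)$
come within $\zeta$ of $V(y)$ for every test $y$ of $\Gamma$.

For large $i$, every test $y$ of $\Gamma_i$ has $V(y)$ within $2\zeta$ of
$V(z^i)$ for some $z\in\cN$.  Otherwise we could choose counterexamples
along a subsequence such that $\hat y_x(\phi_i(h))$ converges for all $x$
and all $h\in H_x$.  Evaluation on finitely supported vectors shows that
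the limits are the coefficients of Hermitian contractions in $L(H_x)$.
They would thus define a test of $\Gamma$ contradicting the choice of
$\cN$.  Applying Lemma \ref{lem:powers} to $y_x-z_x^i$, and subtracting
the traces, we obtain
\begin{equation}
\min_{z\in\cN}\norm{\ave{y}-\ave{z^i}}\le4\sqrt\theta+4\zeta
\qquad\mbox{for every test $y$ of $\Gamma_i$.}
\label{eq:net}
\end{equation}

The second task is to remove the large spectral values of the finitely
many operators $\ave{z^i}$.  Fix a free ultrafilter.  The $\phi_i$ induce
a trace-preserving embedding of $L(\Gamma)$ in the tracial ultraproduct
of the $L(\Gamma_i)$, under which $\ave{z^\infty}$ is represented by the
sequence $\ave{z^i}$.  Represent $e$ by projections $e_i\in L(\Gamma_i)$.
Along the ultrafilter, $\tau(e_i)\to\tau(e)$, and the spectral
distribution of $e_i\ave{z^i}e_i$ tends to that of $e\ave{z^\infty}e$,
which is supported in $[-t,t]$.  So the spectral projection $p_{z,i}$ of
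$e_i\ave{z^i}e_i$ for $[-t-\zeta,t+\zeta]$ has trace tending to one.  The
projection
$$
e_i'\defeq e_i\wedge\bigwedge_{z\in\cN}p_{z,i}
$$
has trace at least $\tau(e_i)-\sum_z[1-\tau(p_{z,i})]$, which exceeds
$1-\eta$ for infinitely many $i$.  It also satisfies
$\norm{e_i'\ave{z^i}e_i'}\le t+\zeta$ for all $z\in\cN$.  Together with
(\ref{eq:net}), this gives the asserted bound.

By Lemma \ref{lem:free}, $F$ is admissible and has bound
$13\sqrt{\theta_1}$.  Starting from $F$, repeat the above step with
$\zeta=\eta/(5s)$, always choosing $i$ so large that $g_{ab}\ne1$ for
$a\ne b$.  The number $\theta(\Gamma)$ decreases strictly through the
values $\theta_1,\ldots,\theta_s$.  After at most $s$ steps we therefore
reach a finite group, and it satisfies (\ref{eq:group}).
\end{proofof}

\begin{rem}
Filling the minimal infinite intersections of a family of subgroups is
the device used in \cite{agm1} to reduce the height of a quasiconvex
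subgroup.  Finite groups in which prescribed subgroups are as free as
their intersections permit also occur in the work of Januszkiewicz and
\'Swi\c{a}tkowski \cite{js} and of Otto \cite{otto}.  Suppressing
exceptional inputs is akin to the damping used by Shou and Gorshkov
\cite{sg}.  What makes these ideas work together here is the order of
choices: at each stage the finite set $\cN$ is fixed before the length
of the new relations.
\end{rem}

We can now construct the channels.\\

\begin{proofof}{Theorem \ref{th:main}}
In each part we shall choose the colourings so that the right-hand side
of (\ref{eq:group}) is at most $\epsilon$ for all small $\eta$.  Let $G$
and $e$ be given by Theorem \ref{th:group}, put $N_0\defeq\abs{G}$, and
regard $L(G)$ as a subalgebra of $\cM_{N_0}$.  For a subgroup $H$ of $G$,
let
$$
E_H(A)\defeq\sum_{h\in H}\tau(Ah^{-1})\,h
$$
be the trace-preserving conditional expectation of $\cM_{N_0}$ onto
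$L(H)$.  These are self-adjoint bistochastic channels, and
$E_HE_{H'}=E_{H\cap H'}$.

With $e^\perp\defeq\openone-e$, define a further self-adjoint
bistochastic channel by
$$
\Lambda(A)\defeq
\frac{eAe+\tau(e^\perp A)\openone+\tau(A)e^\perp}{1+\tau(e^\perp)}.
$$
Since $\ave{y}$ is traceless, (\ref{eq:group}) gives
\begin{equation}
\dist(\Lambda(\E\,y_x),\R\openone)\le\epsilon
\qquad\mbox{for every test }y.
\label{eq:cut}
\end{equation}

On the other hand, $\Lambda$ barely disturbs a state $\omega$ on
$\C^{N_0}\tp\C^n$ whose first marginal is maximally mixed.  We have
$\trnorm{\omega-e\omega e}\le2\sqrt\eta$ by the Cauchy-Schwarz
inequality, and $\trnorm{(\Lambda\tp\id)(\omega)-e\omega e}\le3\eta$.
Hence
\begin{equation}
\trnorm{(\Lambda\tp\id)(\omega)-\omega}\le5\sqrt\eta.
\label{eq:gentle}
\end{equation}
For two joint states with the same first marginal, the difference of
the entropies is a difference of conditional entropies of the spectator.
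By the Alicki-Fannes inequality \cite{af}, it tends to zero with their
trace distance, at a rate that depends only on $n$.  This is what allows
us to let $\eta\to0$ although $N_0$ depends on $\eta$.

Since $g_{ab}g_{bc}=g_{ac}$ and $g_{ab}^{-1}=g_{ba}$, the operator
$$
Q\defeq\frac1n\sum_{a,b=1}^ng_{ab}\tp\ketbra{a}{b}
$$
is a projection of rank $N_0$.  Put $\rho_0\defeq Q/N_0$.  As
$\tau(g_{ab})=0$ for $a\ne b$, both marginals of $\rho_0$ are maximally
mixed.  It follows that $D(\rho_0)=\ln n$ and $f(\rho_0)=1/n$.

For a subgroup $H$, the condition $g_{ab}\in H$ defines an equivalence
relation on $\set{1,\ldots,n}$.  The map $E_H\tp\id$ deletes the entries
of $Q$ between different classes, and each remaining block is a multiple
of a projection of rank $N_0$.  Thus
\begin{equation}
{\rm rank}\,(E_H\tp\id)(\rho_0)=N_0\times(\mbox{number of classes}).
\label{eq:rank}
\end{equation}
If $H\supset H_\alpha$, there are at most as many classes as $\alpha$ has
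blocks.

(i) Let $m\defeq\lceil324/\epsilon^2\rceil$, and let $\cX$ consist of all
$m^n$ colourings with $m$ colours.  A partition with $n-l$ blocks has
$w=m^{-l}$, so $\theta_l\le m^{-l}$.  The right-hand side of
(\ref{eq:group}) is at most $13/\sqrt m+4/(\sqrt m-1)+\eta$, which is
less than $18/\sqrt m\le\epsilon$ for small $\eta$.

Put $N\defeq N_0\abs{\cX}$, and define on $\C^{N_0}\tp\C^{\cX}$
$$
\hT(\sigma)\defeq
\E\left[E_{H_x}\Lambda({\rm tr}_{\cX}\,\sigma)\tp\ketbra{x}{x}\right].
$$
This channel picks a colouring at random, restricts to the corresponding
subgroup, and records its choice.  It is bistochastic.  For a Hermitian
contraction $A$ we have $T(A)=\Lambda(\E\,y_x)\tp\openone$, where the
operators $y_x=E_{H_x}(\langle x|A|x\rangle)$ form a test.  So
$C(T)\le\epsilon$ by (\ref{eq:dual}) and (\ref{eq:cut}).

Let $\rho$ be the tensor product of $\rho_0$ with the maximally mixed
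state on $\C^{\cX}$.  Its marginals are maximally mixed, and
$S(\rho)=\ln N$, $D(\rho)=\ln n$, $f(\rho)=1/n$.  If $\Lambda$ were
omitted from $\hT$, the output would have rank at most $mN$, by
(\ref{eq:rank}).  By (\ref{eq:gentle}) and the Alicki-Fannes inequality,
$\Delta S(\rho)\le\ln m+o(1)$ as $\eta\to0$.  Since
$\ln m\le2\ln(1/\epsilon)+\ln325$ and $\ln325<6$, we obtain
(\ref{eq:main}).

(ii) We can afford to forget the colouring if there are few colourings
to choose from.  Take a prime $q\ge324k^3/\epsilon^2$, put $n\defeq q^k$,
and identify the indices $a$ with the polynomials of degree less than $k$
over $\F_q$.  Then $\ln n\ge7k$.  Let $\cX=\F_q$, where $x$ gives $a$ the
colour $a(x)$.  Distinct polynomials agree at fewer than $k$ points, so
the $\theta_l$ belong to $\set{0,1/q,\ldots,(k-1)/q}$.  The right-hand
side of (\ref{eq:group}) is therefore at most $17k^{3/2}/\sqrt q+\eta$,
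which is less than $\epsilon$ for small $\eta$.

Put $N\defeq N_0$, $\rho\defeq\rho_0$, $T_0\defeq\E\,E_{H_x}$ and
$T\defeq\Lambda T_0\Lambda$.  Then $T$ is self-adjoint and bistochastic,
and $C(T)\le\epsilon$ by (\ref{eq:dual}) and (\ref{eq:cut}).  The channel
$T_0^j$ is an average of $q^j$ maps $E_H$ with
$H=H_{x_1}\cap\cdots\cap H_{x_j}$.  Each such $H$ has at most $q^j$
classes, so $(T_0^j\tp\id)(\rho)$ has rank at most $q^{2j}N$.  By
(\ref{eq:gentle}), this state is within $10j\sqrt\eta$ of
$(T^j\tp\id)(\rho)$ in trace norm.  For small $\eta$ and $1\le j\le k$,
the entropy gain is thus at most $3j\ln q=(3j/k)D(\rho)$.  For $j>k$,
(\ref{eq:steps}) holds because the gain never exceeds $D(\rho)$.
\end{proofof}

Note that the coefficient $2$ in (\ref{eq:main}) is optimal.  By Theorem
\ref{th:lower}, any channel and state with the other properties listed in
part (i) satisfy $\Delta S(\rho)\ge2\ln(1/\epsilon)-\ln9$ as soon as
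$n\ge\epsilon^{-2}$.  Our result is also consistent with the rate of
order $(1-C)/\ln N$ that follows from \cite{gg}, since $N$ is not bounded
in our examples.  We obtain no explicit estimate of $N$, and do not
determine the best dependence of the rate on it.

We close with the consequences for the two settings considered in
\cite{rag}, namely irreversible processes and quantum information
processing.

For the first, take $T$ and $\rho$ from part (ii) of Theorem
\ref{th:main}, with $k>4$.  The semigroup $P_t\defeq e^{t(T-\id)}$ is a
Poisson mixture of the powers of $T$, and satisfies detailed balance with
respect to the microcanonical state $N^{-1}\openone$.  By Theorem
\ref{th:known} and concavity of the entropy,
$$
\ln N-S[P_t(\sigma)]\le e^{-(1-\epsilon)t}\,[\ln N-S(\sigma)]
$$
for every state $\sigma$ of $\Sigma$.  Now the entropy of a mixture
exceeds the average entropy by at most the entropy of the weights, and
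for the Poisson law of mean one the latter is less than $2\le D(\rho)/k$.
Hence (\ref{eq:steps}) gives
$$
D[(P_1\tp\id)(\rho)]\ge(1-4/k)\,D(\rho).
$$
The best exponent in the first inequality is the modified logarithmic
Sobolev constant, and the best exponent valid with every spectator is its
complete version \cite{gr}.  Their ratio is therefore unbounded, even
among self-adjoint bistochastic semigroups on matrix algebras that mix in
trace norm within a uniformly bounded time.

For the second, observe that $D$ is the mutual information between
$\Sigma$ and $R$ whenever the state of $\Sigma$ is maximally mixed.  The
channel of part (i) sends every input to within $2\epsilon$ of
$N^{-1}\openone$ in trace norm, so a memory cell exposed to it appears to
be wiped in one step.  Nevertheless, it can retain all but
$2\ln(1/\epsilon)+6$ nats of an arbitrarily large mutual information with
a protected part of the register.  Our examples need that part to be
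noiseless.  We do not know whether a dimension-free analogue of
(\ref{eq:known}), with a rate depending only on $C(T)$, holds for tensor
powers of $T$, where every cell is exposed to the noise.

\end{document}
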